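# Scrambling Once for Every Query: Tight Bounds on Block Sampling from Replicated Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate query processors often shuffle a table once and then sample it by reading whole blocks. Their guarantees require queries to be independent of the shuffle. We ask what a fixed, public, read-only layout can guarantee for *every* query, when each row may be stored $r$ times and a query is an arbitrary function that can be evaluated only on fetched rows. On a large table, $t$ block reads from one copy are worth only about $t$ independent rows in the worst case. With $r$ copies and nonnegative sampling weights, they are worth at most about $rt$. We prove that the optimum, in the limit of large tables and then large blocks, is exactly

$$\Bigg(\sum_{k\ge1}\sqrt{\binom rk\binom tk}\Bigg)^2 .$$

For $r\le\log_2(1/(80\varepsilon))$, we show that $\Theta(r\varepsilon^{-2/r})$ reads are necessary and sufficient to estimate any selectivity within $\varepsilon$ with probability $2/3$, given large tables and blocks of size $(1/\varepsilon)^{O(r^2)}$. For two copies we also determine the role of the block size $B$. On large tables a read is worth $O(\sqrt B)$ rows. Layouts built from Ramanujan complexes attain $B^{1/2-o(1)}$ for infinitely many table sizes, once $t$ is at least quasipolynomial in $B$. All our samplers yield variance-sensitive confidence intervals that stay valid for any number of adaptively chosen queries.

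## 1 Introduction

Approximate query processing (AQP) estimates AVG, SUM and COUNT from a sample and reports a confidence interval (CI). Storage devices deliver rows in blocks, so the cost of an answer is the number of blocks fetched. A layout for AQP therefore has two goals: **(i) locality:** *one block should be worth many independent rows*, and **(ii) reusability:** *the guarantee should hold for every query, however it was chosen, without rewriting the table.* Existing approaches give up most of one goal to reach the other.

**Locality without Reusability.** Macke et al. [1] run their error bounders over a *scramble*, a copy of the table that is shuffled once and scanned by all later queries. For a query fixed in advance, a block of $B$ rows is a sample of size $B$. The probability, however, is over the shuffle. An analyst who chooses each query after seeing earlier answers breaks the required independence, and a union bound over the queries actually run does not restore it [5]. Whatever the outcome of the shuffle, some queries are constant on every block.

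**Reusability without Locality.** Drawing fresh random blocks at query time is valid for any query. It takes $\Theta(1/\varepsilon^2)$ reads to reach error $\varepsilon$ in the worst case, just as if each block held one row [2, Claim 1.7]. Storing $r\le B$ copies according to an expander graph saves a factor of order $r$ [8]. No choice of nonnegative weights saves more (Proposition 1).

**Key Research Challenges and Contributions.** We show that replication is worth far more than a factor of $r$: it divides the exponent of $1/\varepsilon$ by $r$. Throughout,

$$\gamma(r,t)=\sum_{k=1}^{\min(r,t)}\sqrt{\binom rk\binom tk}.$$

*1. Finding the limit of every layout.* A lower bound must cover arbitrary overlaps between blocks, adaptive reads and nonlinear estimators.

*Our contribution:* For any block size, $t$ reads are worth at most $(1+o(1))\gamma(r,t)^2$ independent rows as the table grows (Theorem 1). The corresponding order of magnitude is a limit for COUNT queries too (Theorem 2).

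*2. Reaching the limit.* Blocks must overlap densely enough for their biases to cancel, while keeping bounded size as the table grows.

*Our contribution:* For all $r,t$ and $\eta>0$, we construct layouts for every table size that attain $(1-\eta)\gamma(r,t)^2$, with a block size depending only on $r,t,\eta$ (Theorem 4). A second construction attains the optimal order $r\varepsilon^{-2/r}$, for $r\le\log_2(1/(80\varepsilon))$, with blocks of size $(1/\varepsilon)^{O(r^2)}$ (Corollary 1).

*3. Accounting for the block size.* A fresh scramble gains a factor of $B$, and we want to know how much of this survives when the layout is fixed.

*Our contribution:* With two copies, the square root survives. The gain is at most $(7+o(1))\sqrt B$ on large tables (Theorem 3). A gain of $\sqrt B\,2^{-O(\sqrt{\log B})}$ is attained for infinitely many table sizes and all $t\ge B^{\lceil\sqrt{\log_2B}\rceil}$ (Corollary 2).

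**Impact.** Given large enough blocks, a second copy turns $1/\varepsilon^2$ reads into $O(1/\varepsilon)$, and ten reads from ten copies are worth more than a million independent rows. These results identify what is possible in principle. The blocks that our constructions need are far larger than those in current systems, and we report no experiments.

**Extensibility.** Our samplers give CIs for filtered aggregates of unknown selectivity (Theorem 7). As sought in [1], their width adapts to the variance, and each endpoint ignores the opposite range bound.

**Outline.** Section 2 defines the problem and Section 3 proves the limits. Section 4 matches the limit for $r$ copies, and Section 5 nearly matches the block-size limit for two. Section 6 derives CIs, and Section 7 surveys related work.

## 2 DBMS Layout Integration

| Symbols | Descriptions |
|---|---|
| $N,\ B,\ r$ | Rows in the table, rows per block, copies per row |
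| $t,\ m$ | Blocks read, effective sample size |
| $f,\ \mathrm{AVG}(f),\ \mathrm{VAR}(f)$ | Query, its mean and its variance over the table |
| $R(x),\ K$ | Blocks containing row $x$, a set of blocks read |

*Table 1: Notation.*

### 2.1 Layouts and Samplers

**Definition 1 (Layout).** An *$(r,B)$-layout* of the rows $[N]$ is a family of blocks, each a set of at most $B$ rows, with $1\le|R(x)|\le r$ for every row $x$.

A *query* is a function $f:[N]\to\mathbb R$, such as a filter multiplied by a user-defined expression. Reading a block reveals $f$ on its rows, and nothing else about $f$ is available. The layout is fixed first, so $f$ may depend on it.

**Definition 2 (Sampler).** A *sampler* is a randomized, possibly adaptive algorithm that reads at most $t$ blocks and returns an estimate $\hat g$. It has *effective sample size $m$* if

$$\mathbb E\big(\hat g-\mathrm{AVG}(f)\big)^2\le \mathrm{VAR}(f)/m\qquad\text{for every } f .$$

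It is *linear* if it returns $\sum_xw(x)f(x)$, where the blocks and the weights $w$ are drawn independently of $f$, and $w$ is supported on the rows read and sums to $1$.

The expectation is over coins tossed at query time. The guarantee therefore holds conditionally on all earlier queries and answers.

### 2.2 The Weakness of Averaging

**Proposition 1.** If $N>tB$, a linear sampler with nonnegative weights has $m\le rt/(1-tB/N)^2$.

*Proof.* Give each block $\beta$ an independent standard Gaussian $\xi_\beta$, and let $f(x)=r^{-1/2}\sum_{\beta\in R(x)}\xi_\beta$. Then $\mathbb E\,\mathrm{VAR}(f)\le1$. Given $w$, the mean squared error is $\frac1r\sum_\beta(w(\beta)-|\beta|/N)^2$, where $w(\beta)$ is the total weight of the rows in $\beta$. Over the blocks read, the terms $w(\beta)-|\beta|/N$ sum to at least $1-tB/N$. Apply Cauchy–Schwarz. ∎

### 2.3 Problem Statement

**Problem 1.** Determine the largest effective sample size attainable with $t$ reads from an $(r,B)$-layout of a large table.

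## 3 Limits of Fixed Layouts

We construct random queries whose mean can be shifted without changing anything the sampler sees. The likelier such a shift is, the less the sampler can know.

### 3.1 Certificates

**Lemma 1.** Suppose each row $x$ has a vector $\phi(x)$ of norm at most $1$. Suppose that for every set $K$ of at most $t$ blocks there is a vector $h_K$ with $\|h_K\|^2\le C$ such that $x\mapsto\langle h_K,\phi(x)\rangle$ is the indicator of a set of at most $\alpha N$ rows containing all blocks in $K$. If $\alpha<1$, every sampler has $m\le C/(1-\alpha)^2$.

*Proof.* Let

$$f(x)=\theta+\langle\xi,\phi(x)\rangle,\tag{1}$$

where $\xi$ is standard Gaussian and $\theta\sim\mathcal N(0,A^2)$ is independent of it. Then $\mathbb E\,\mathrm{VAR}(f)\le1$.

Fix the sampler's coins. Each block it chooses is a function of values already seen. So, given its transcript, the law of the standard Gaussian vector $(\theta/A,\xi)$ is the prior conditioned on the observed linear equations.

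Let $K$ be the set of blocks read. Moving $(\theta/A,\xi)$ by $v=(1/A,-h_K)$ changes no observed value. It raises $\theta$ by $1$ and $\mathrm{AVG}(f)$ by at least $1-\alpha$. The component along $v$ is thus still standard Gaussian and independent of the other components, and $\|v\|^2\le C+A^{-2}$. Hence

$$\mathrm{Var}(\theta\mid\text{transcript})\ge\frac1{C+A^{-2}},\qquad \mathrm{Var}(\mathrm{AVG}(f)\mid\text{transcript})\ge\frac{(1-\alpha)^2}{C+A^{-2}}.\tag{2}$$

The second quantity bounds the mean squared error from below, and that error is at most $1/m$. Let $A\to\infty$. ∎

### 3.2 The Limit for $r$ Copies

**Theorem 1.** If $N>tB$, every sampler on an $(r,B)$-layout has $m\le\gamma(r,t)^2/(1-tB/N)^2$.

*Proof.* Write $\gamma=\gamma(r,t)$. Index coordinates by sets $S$ of blocks with $1\le|S|\le\min(r,t)$, and put

$$a_k^2=\frac1\gamma\sqrt{\binom tk\Big/\binom rk},\qquad \phi(x)_S=a_{|S|}\mathbf 1[S\subseteq R(x)],\qquad (h_K)_S=\frac{(-1)^{|S|+1}}{a_{|S|}}\mathbf 1[S\subseteq K].$$

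Then $\|\phi(x)\|^2\le\sum_k\binom rka_k^2=1$ and $\|h_K\|^2\le\sum_k\binom tka_k^{-2}=\gamma^2$. By inclusion–exclusion, $\langle h_K,\phi(x)\rangle=\mathbf 1[R(x)\cap K\ne\emptyset]$. Apply Lemma 1 with $\alpha=tB/N$. ∎

The bound does not rely on unbounded values.

**Theorem 2.** Let $N\ge25rB/\varepsilon^2$. Suppose a sampler on an $(r,B)$-layout is within $\varepsilon$ of $\mathrm{AVG}(f)$ with probability at least $2/3$ for every $f:[N]\to\{0,1\}$. Then $\gamma(r,t)\ge1/(80\varepsilon)$. If also $r\le\log_2(1/(80\varepsilon))$, then

$$t\ge\frac r{2e}\,(80\varepsilon)^{-2/r}.$$

*Proof.* Take the vectors of Theorem 1, and give each row a private coordinate that makes $\|\phi(x)\|=1$. Draw $f$ from (1) with $A=1$, and pose the query $f'=\mathbf 1[f>0]$. We let the sampler see $f$ itself on the rows it reads.

Given $\theta$, each $f'(x)$ has mean $\Phi(\theta)$, where $\Phi$ is the normal CDF. Rows that share no block are independent, so $\mathrm{AVG}(f')$ has conditional variance at most $rB/(4N)\le\varepsilon^2/100$. Also $\Pr(|\theta|>2)<0.05$. By Chebyshev's inequality, with probability at least $0.6$ we have both $|\theta|\le2$ and $|\hat g-\Phi(\theta)|\le2\varepsilon$.

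Since $\Phi'\ge1/20$ on $[-2,2]$, this places $\theta$ in an interval of length $80\varepsilon$ determined by $\hat g$. By (2), the conditional density of $\theta$ is at most $0.4\sqrt{1+\gamma^2}\le0.4\sqrt2\,\gamma$. So $32\sqrt2\,\varepsilon\gamma\ge0.6$, which gives the first claim.

If $t\le r$, then $\gamma\le2^r-1$, which the second hypothesis rules out. If $t>r$, Cauchy–Schwarz gives $\gamma^2\le2^r\sum_{k\le r}\binom tk\le(2et/r)^r$. ∎

### 3.3 The Limit for Two Copies

With two copies, sparse overlaps give a sampler little to use, while dense overlaps let a query be constant on large parts of each block. The two effects balance at $\sqrt B$.

**Theorem 3.** If $N>2t^2B^{3/2}$, every sampler on a $(2,B)$-layout has

$$m\le\frac{7t\sqrt B}{(1-2t^2B^{3/2}/N)^2}.$$

*Proof.* Say that $K$ *encloses* $x$ if $R(x)\subseteq K$. While some set $K$ of at most $t$ blocks encloses more than $\sqrt B\,|K|$ remaining rows, choose a minimal such $K$. Call those rows a *cluster* and remove them. By minimality, every block in $K$ contains more than $\sqrt B$ rows of the cluster. So each block meets at most $\sqrt B$ clusters, and each cluster has at most $tB$ rows.

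Use orthonormal vectors indexed by clusters, blocks and rows. For $x$ in a cluster $c$, let $\phi(x)=e_c$. For a leftover row, let $\phi(x)=(e_x+\sum_{\beta\in R(x)}e_\beta)/\sqrt3$. Give $h_K$ the coordinate

- $1$ on each cluster met by $K$,
- $\sqrt3$ on each block in $K$, and
- $-\sqrt3$ on each leftover row lying in two blocks of $K$.

There are at most $t\sqrt B$ rows of the last kind, so $\|h_K\|^2\le t\sqrt B+3t+3t\sqrt B\le7t\sqrt B$. The function $\langle h_K,\phi(x)\rangle$ is the indicator of the rows read together with the clusters met. That set has at most $2t^2B^{3/2}$ rows. Apply Lemma 1. ∎

**Two random scrambles do not help.** Fix $B$ and $t$, and store two independently shuffled copies. For $j\le t$, there are $O(N^j)$ sets of $j$ blocks, and each encloses more than $j$ rows with probability $O(N^{-j-1})$. So with probability tending to one, the proof above needs no clusters and gives $m\le(6+o(1))t$. The copies must be arranged deliberately.

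## 4 Reaching the Limit

### 4.1 Cancelling Block Effects

Suppose the table is a grid whose horizontal and vertical lines are the blocks. Decompose a query as $\mu+f_1(i)+f_2(j)+f_{12}(i,j)$, with each of the last three terms centered in each of its variables [13]. Read $s$ random lines in each direction. Add the two sample averages, and subtract the average over the $s^2$ crossings. The terms $f_1$ and $f_2$ cancel, and the remaining error has variance at most $\mathrm{VAR}(f)/s^2$. This is the blending rule of Gordon [12], and its negative weights evade Proposition 1.

A grid holds only $B^2$ rows. For large tables we need many overlapping grids, arranged so that a random one represents the whole table while blocks stay bounded. We obtain them from groups of the kind used by Kaufman and Oppenheim [14].

### 4.2 Nearly Commuting Averages

Fix $\nu\ge3$ and a prime $q\ge17$. For $d\ge1$, consider the $\nu\times\nu$ matrices over $\mathbb F_q[\pi]/(\pi^d)$

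$$x_i(a)=\mathrm{Id}+a\pi e_{i,i+1}\qquad(i\in\mathbb Z/\nu,\ a\in\mathbb F_q).$$

Let $G=G(d)$ be the group they generate. Let $G_I$ be generated by those with $i\in I$, and let $G^{(i)}$ be generated by all those with index other than $i$. We use three facts about sizes.

- We have $|G^{(i)}|\le q^{\nu^2/2}$. After a cyclic relabeling, its elements are unitriangular, with $(j,l)$ entry in $\mathbb F_q\pi^{l-j}$.
- We have $|G(1)|=1$ and $|G(d+1)|\le q^{\nu^2}|G(d)|$, by reduction modulo $\pi^d$.
- We have $|G(d)|\to\infty$. Over $\mathbb F_q[\pi]$, the product $x_1(1)\cdots x_\nu(1)$ has the nonconstant trace $\nu+\pi^\nu$, so it has infinite order.

Equip functions on $G$ with the mean-square norm. Let $(P_If)(g)$ be the average of $f$ over $gG_I$. This is an orthogonal projection.

**Lemma 2.** For all $I,J\subseteq\mathbb Z/\nu$, we have $\|P_IP_J-P_{I\cup J}\|^2\le32\nu/q$.

*Proof.* Put $\lambda=q^{-1/2}$, $P_i=P_{\{i\}}$ and $Q_i=1-P_i$. Projections with nonadjacent indices commute.

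For adjacent $i,j$, the group $G_{\{i,j\}}$ is a quotient of the Heisenberg group over $\mathbb F_q$. Its irreducible representations are one-dimensional or act on functions on $\mathbb F_q$ by translations and modulations. In the second case, $P_i$ and $P_j$ project onto a constant function and a point mass, whose normalized inner product is $\lambda$. In both cases $\|[P_i,P_j]\|\le\lambda$, and the nonzero eigenvalues of $Q_i+Q_j$ are at least $1-\lambda$. The latter statement means that

$$Q_iQ_j+Q_jQ_i\succeq-\lambda(Q_i+Q_j).$$

Let $\Delta_I=\sum_{i\in I}Q_i$, whose kernel is the range of $P_I$. Each index has two neighbors, so $\Delta_I^2\succeq(1-2\lambda)\Delta_I$. The nonzero eigenvalues of $\Delta_I$ are therefore at least $1/2$. Consequently, for every $j$,

$$\|[P_I,P_j]\|=\|(1-P_I)P_jP_I\|\le2\|\Delta_IP_jP_I\|=2\|[\Delta_I,P_j]P_I\|\le4\lambda .$$

Let $\|f\|=1$ and $y=P_IP_Jf$. For $j\in I$ we have $Q_jy=0$. For $j\in J$, the vector $Q_jy=Q_j[P_I,P_j]P_Jf$ has norm at most $4\lambda$. Hence

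$$\|y-P_{I\cup J}y\|^2\le2\langle y,\Delta_{I\cup J}y\rangle\le32\nu\lambda^2 .$$

Finally, $P_{I\cup J}y=P_{I\cup J}f$. ∎

### 4.3 Arbitrary Table Sizes

Our layouts are first defined on sets of *cells* of special sizes. The next lemma fills the cells with rows.

**Lemma 3.** Let $N_1\le N_2\le\cdots$ tend to infinity, with $N_{d+1}\le\Lambda N_d$ for an integer $\Lambda$. Suppose each $N_d$ has an $(r,B_0)$-layout with an unbiased linear sampler using $t$ reads and of effective sample size $m$. Then for every integer $p\ge1$, every $N$ has an $(r,\,p\max(N_1,\Lambda B_0))$-layout with a linear sampler using $t$ reads and of effective sample size $m'$, where

$$1/m'=(1+1/p)/m+1/p^2.$$

*Proof.* If $N<pN_1$, use a single block. Otherwise, take the largest $d$ with $pN_d\le N$, and spread the rows as evenly as possible over $N_d$ cells. Each cell receives between $p$ and $p\Lambda$ rows. Run the given sampler on the cell averages $F$ of $f$.

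A uniform row of a uniform cell has a density within $1/p$ of $1$, relative to a uniform row. Therefore $\mathrm{VAR}(F)\le(1+1/p)\mathrm{VAR}(f)$. By Cauchy–Schwarz, $(\mathrm{AVG}(F)-\mathrm{AVG}(f))^2\le\mathrm{VAR}(f)/p^2$. Add the variance and the squared bias. ∎

### 4.4 The Exact Constant

**Theorem 4.** For all $r,t\ge1$ and $\eta>0$ there is a $B$ such that every $N$ has an $(r,B)$-layout with a linear sampler using $t$ reads and of effective sample size at least $(1-\eta)\gamma(r,t)^2$.

*Proof.* Let $n=\max(r,t)$, $\ell=\min(r,t)$ and $\nu=\max(n,3)$. Below, $o(1)$ refers to $q\to\infty$ with $r,t$ fixed, uniformly in $d$ and in the query.

*The layout.* The cells are the pairs $(g,T)$, where $g\in G$ and $T$ is an $r$-subset of $[n]$. For each $i\in[n]$ and each coset $gG^{(i)}$, form a block of the cells $(g',T)$ with $g'\in gG^{(i)}$ and $i\in T$. Each cell lies in $r$ blocks, and block sizes are bounded independently of $d$. Write $f_T=f(\cdot,T)$.

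*The operators.* For $S\subseteq[n]$, define

$$E_S=P_{(\mathbb Z/\nu)\setminus S},\qquad D_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}E_U.$$

Thus $E_\emptyset$ is the average over $G$, and $\sum_SD_S=E_{[n]}$. Lemma 2 gives $E_SE_{S'}=E_{S\cap S'}+o(1)$. The indicator functions $W\mapsto\mathbf 1[W\subseteq S]$ obey this product rule exactly, and their alternating sums are $\mathbf 1[W=S]$. Hence $D_SD_{S'}=\mathbf 1[S=S']D_S+o(1)$. Since the $D_S$ are self-adjoint,

$$\Big\|\sum_SD_Sy_S\Big\|^2=\sum_S\|D_Sy_S\|^2+o(1)\sum_S\|y_S\|^2,\qquad \sum_S\|D_Sy\|^2\le(1+o(1))\|y\|^2.\tag{3}$$

For $|I|=\ell$, put

$$L_I=E_\emptyset+\sum_{\emptyset\ne S\subseteq I}c_{|S|}D_S,\qquad c_k=\frac{(-1)^{k+1}}{\gamma}\sqrt{\binom nk\Big/\binom\ell k}.$$

The coefficient of $E_\emptyset$ in $L_I$ is $1+\sum_k\binom\ell k(-1)^kc_k=0$. So $L_I$ is a combination of the $E_U$ with $\emptyset\ne U\subseteq I$.

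*The sampler.* Draw a uniform $g\in G$ and a uniform $t$-subset $K$ of $[n]$. Read the block of $gG^{(i)}$ for each $i\in K$, and return

$$\hat g=\operatorname{avg}_T\,(L_{T\cap K}f_T)(g).$$

Here $|T\cap K|=\ell$, because one of the two sets is $[n]$. For $i\in U\subseteq T\cap K$, the value $(E_Uf_T)(g)$ involves only cells in the block read for $i$. So $\hat g$ can be computed. It is unbiased and exact on constants, since $D_S$ annihilates constants for $S\neq\emptyset$.

*The error.* Assume $\mathrm{AVG}(f)=0$, and let $y_S=\operatorname{avg}_T\mathbf 1[S\subseteq T]f_T$. Then

$$\hat g=\sum_{S\subseteq K,\ 1\le|S|\le\ell}c_{|S|}(D_Sy_S)(g).$$

For $|S|=k$, we have $\Pr(S\subseteq K)=\binom tk/\binom nk$. Cauchy–Schwarz gives

$$\|D_Sy_S\|^2\le\frac{\binom rk}{\binom nk}\operatorname{avg}_T\|D_Sf_T\|^2.$$

The choice of $c_k$ makes $c_k^2\binom rk\binom tk/\binom nk^2=\gamma^{-2}$ for every $k$. Both parts of (3) now give

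$$\mathbb E\hat g^2\le\gamma^{-2}\operatorname{avg}_T\sum_S\|D_Sf_T\|^2+o(1)\mathrm{VAR}(f)\le(\gamma^{-2}+o(1))\mathrm{VAR}(f).$$

Fix a large $q$, and apply Lemma 3 with a large $p$. ∎

Theorems 1 and 4 solve Problem 1 exactly in the limit $N\to\infty$ followed by $B\to\infty$.

### 4.5 Polynomial Block Sizes

The previous layout needs blocks exponential in $t^2$. A variant avoids this and keeps the optimal order of $t$.

**Theorem 5.** For all $r\ge2$, $s\ge1$ and $N$, there is an $(r,B)$-layout with $B\le(128rs^r)^{7r^2}$ that has a linear sampler using $rs$ reads and of effective sample size at least $s^r/3$.

*Proof.* Take $\nu=2r$ and a prime $q\in[64rs^r,128rs^r]$. The cells are the elements of $G$. The blocks are the cosets of $G^{(2)},G^{(4)},\dots,G^{(2r)}$. Generators with even indices commute, so for a uniform $g\in G$ we obtain a grid

$$F(z)=(P_{\rm odd}f)\big(g\,x_2(z_1)x_4(z_2)\cdots x_{2r}(z_r)\big),\qquad z\in\mathbb F_q^r.$$

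The block $g\,x_{2j}(a)G^{(2j)}$ determines $F$ on the whole hyperplane $z_j=a$.

For each $j$, draw $s$ independent uniform values of $a$ and read these blocks. Let $A_j$ average over all values of $z_j$, and let $\hat A_j$ average over the $s$ draws. Return

$$\hat g=\prod_jA_j\,F-\prod_j(A_j-\hat A_j)\,F.$$

After expansion, every surviving term contains some $\hat A_j$, so $\hat g$ can be computed.

Assume $\mathrm{AVG}(f)=0$. The first term is $(P_{\rm even}P_{\rm odd}f)(g)$. It has mean zero, and by Lemma 2 its mean square is at most $(64r/q)\mathrm{VAR}(f)\le\mathrm{VAR}(f)/s^r$.

Up to sign, the second term is the average of $F^\circ=\prod_j(1-A_j)F$ over the $s^r$ sampled grid points. Since $F^\circ$ is centered in every variable, these $s^r$ values have mean zero and are pairwise uncorrelated given $g$. The second term thus has mean square at most $\mathbb E_g\|F\|^2/s^r\le\mathrm{VAR}(f)/s^r$, and it is uncorrelated with the first.

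The sampler is therefore unbiased, with effective sample size $s^r/2$. Apply Lemma 3 with $B_0=q^{2r^2}$, $\Lambda=q^{4r^2}$ and $p=4s^r$. ∎

**Corollary 1.** Let $1\le r\le\log_2(1/(80\varepsilon))$. Estimating $\mathrm{AVG}(f)$ within $\varepsilon$, with probability $2/3$ for every $f:[N]\to\{0,1\}$, takes $\Theta(r\varepsilon^{-2/r})$ reads, with absolute constants. The upper bound holds for every $N$ with $B=(1/\varepsilon)^{O(r^2)}$. The lower bound holds for every $B$ and every $N\ge25rB/\varepsilon^2$.

*Proof.* The lower bound is Theorem 2. For $r\geq2$, take $s=\lceil(3/(2\varepsilon))^{2/r}\rceil$ in Theorem 5 and apply Chebyshev's inequality. For $r=1$, sample rows independently. ∎

## 5 Reaching the Square Root with Two Copies

To approach Theorem 3, we let the rows be the arcs of a Ramanujan complex and the blocks be its vertices. The sampler applies a signed operator with small norm whose support is covered by few vertices.

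### 5.1 Ramanujan Complexes

Let $q$ be a prime power, $\mathbb K=\mathbb F_q((\pi))$ and $n=2k\ge4$. A *lattice* is a free $\mathbb F_q[[\pi]]$-submodule of $\mathbb K^n$ of rank $n$. Write $u\subset_ju'$ if $\pi u'\subseteq u\subseteq u'$ and $\dim_{\mathbb F_q}u'/u=j$.

A *vertex* is a lattice up to scaling. An *arc* is a pair $(u,v)$ with $u\subset_1v$, up to common scaling, with tail $u$ and head $v$. Each vertex is the tail of $Q=(q^n-1)/(q-1)$ arcs and the head of $Q$ arcs.

The group $\mathcal G=\mathrm{PGL}_n(\mathbb K)$ is transitive on arcs. The stabilizer $P$ of an arc is compact and open, and contains an Iwahori subgroup. We use two published results.

**Fact A** [20, Theorem 2.11]. The operator $(H_jg)(u)=\sum_{u\subset_ju'}g(u')$ on $\ell^2(\text{vertices})$ has norm at most $\binom njq^{j(n-j)/2}$.

**Fact B** [20; 21, Theorem 7.22; see 22, (1.1) and §4]. There are discrete cocompact subgroups $\Gamma<\mathcal G$, acting freely on vertices and with arbitrarily many orbits, that have the following property. Every infinite-dimensional irreducible subrepresentation of $L^2(\Gamma\backslash\mathcal G)$ with an Iwahori-fixed vector is tempered, that is, weakly contained in $L^2(\mathcal G)$.

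### 5.2 A Signed Operator

For a function $f$ on arcs, define

$$(Zf)(u,v)=\sum_{\substack{u\subset_ku',\ v\subset_kv'\\ u'\subset_1v'}}\Big(1-q\,\mathbf 1[v\subseteq u'\text{ and }\pi v'\subseteq u]\Big)f(u',v').$$

Let $W=\binom{2k}k_q$ be the Gaussian binomial coefficient. It satisfies $q^{k^2}\le W\le4q^{k^2}$ and $W=(1+q^k)\binom{2k-1}{k-1}_q$.

**Lemma 4.** The operator $Z$ is symmetric and its weights at each arc sum to $W$. For each $(u,v)$, there are $t_0=2W/(1+q^k)$ vertices that together meet every arc in the sum.

*Proof.* Replacing the two arcs by $(u',v')$ and $(\pi^{-1}u,\pi^{-1}v)$ preserves the summation range, because $n-k=k$. It also exchanges the two conditions in the indicator. This proves symmetry.

If $v\not\subseteq u'$, then $v'=u'+v$ is forced and the weight is $1$. There are $q^k\binom{n-1}k_q$ such arcs. Their heads lie among the $\binom{n-1}k_q$ lattices with $v\subset_kv'\subseteq\pi^{-1}u$.

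If $v\subseteq u'$, there are $\binom{n-1}{k-1}_q$ choices for the tail $u'$. For each, $v'$ corresponds to a line in the $(k+1)$-dimensional space $\pi^{-1}v/u'$. The indicator selects the lines in the $k$-dimensional subspace $\pi^{-1}u/u'$. The weights for this $u'$ therefore sum to $\frac{q^{k+1}-1}{q-1}-q\frac{q^k-1}{q-1}=1$.

The two Gaussian binomial coefficients are equal, which gives both remaining claims. ∎

**Lemma 5.** On $\ell^2(\text{arcs})$, we have $\|Z\|\le4^kq^{(k^2+1)/2}$.

*Proof.* Define

$$(\Pi_jf)(u,v)=\sum_{u\subset_ju',\ v\not\subseteq u'}f(u',u'+v),\qquad (Mf)(u,v)=\sum_{y\subset_1u,\ \pi v\not\subseteq y}f(y,u).$$

Then $Z=\Pi_k+\Theta$, where $\Theta$ collects the terms with $v\subseteq u'$.

*Step 1: $M$ is invertible, and $\|M^{-1}\|\le q^{1-k}$.* At each vertex $u$, the operator $M$ maps values on incoming arcs to values on outgoing arcs. Its matrix $C$ there is the non-incidence matrix of lines and hyperplanes in $u/\pi u$. A line avoids $q^{n-1}$ hyperplanes, and two distinct lines jointly avoid $q^{n-1}-q^{n-2}$. So $CC^{\mathsf T}\succeq q^{n-2}\mathrm{Id}$.

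*Step 2: $M\Pi_j=\Pi_jM$.* At $(u,v)$, the left side sums $f(y',y'+u)$ over pairs $(y,y')$ with

$$y\subset_1u,\qquad\pi v\not\subseteq y,\qquad y\subset_jy',\qquad u\not\subseteq y'.$$

The right side sums $f(y',u')$ over pairs $(u',y')$ with

$$u\subset_ju',\qquad v\not\subseteq u',\qquad y'\subset_1u',\qquad\pi v\not\subseteq y'.$$

Given a pair of the first kind, put $u'=y'+u$. Then $y'\cap u=y$, so $u'/u\cong y'/y$ and $u'/y'\cong u/y$. We have $v\not\subseteq u'$ because $\pi u'\subseteq y$. We have $\pi v\not\subseteq y'$ because $\pi v\subseteq u$.

Conversely, in a pair of the second kind, $\pi v\subseteq u$ forces $u\not\subseteq y'$. Hence $u'=y'+u$, and $y=y'\cap u$ gives a pair of the first kind. These maps are inverse bijections.

*Step 3: $\Theta M=q^k\Pi_{k-1}$.* Fix $u'$ with $u\subset_ku'$ and $v\subseteq u'$, and fix $y\subset_1u'$. In $u'/\pi u'$, the coefficient of $f(y,u')$ counts lines outside the hyperplane $y/\pi u'$. It is the number of such lines in $v/\pi u'$, minus $q$ times the number in $u/\pi u'$. These subspaces have dimensions $k+1$ and $k$, so the coefficient is

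$$q^k\mathbf 1[v\not\subseteq y]-q\cdot q^{k-1}\mathbf 1[u\not\subseteq y]=q^k\mathbf 1[u\subseteq y,\ v\not\subseteq y].$$

When it is nonzero, $u\subset_{k-1}y$ and $u'=y+v$. These are exactly the terms of $\Pi_{k-1}$.

*Step 4: powers of $Z$.* We now have $Z=\Pi_k+q^k\Pi_{k-1}M^{-1}$. Expand $Z^s$ and move all powers of $M^{-1}$ to the right by Step 2.

A path counted by $\Pi_{j_1}\cdots\Pi_{j_s}$ is determined by its first arc and its sequence of tails. So the entry of this product at $(e,e')$ is nonnegative and at most the entry of $H_{j_1}\cdots H_{j_s}$ at the tails of $e$ and $e'$. Its norm is thus at most $Q\prod_i\|H_{j_i}\|$. With Step 1,

$$\|Z^s\|\le Q\big(\|H_k\|+q\|H_{k-1}\|\big)^s.$$

Symmetry gives $\|Z\|=\|Z^s\|^{1/s}$. Let $s\to\infty$ and apply Fact A:

$$\|Z\|\le\binom{2k}kq^{k^2/2}+\binom{2k}{k-1}q^{(k^2+1)/2}\le4^kq^{(k^2+1)/2}.\qquad∎$$

### 5.3 Proof of the Speedup

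**Theorem 6.** Let $k\ge2$ and let $q$ be a prime power. Infinitely many $N$ have a $(2,4q^{2k-1})$-layout in which, for every $t\ge16kq^{k^2-k}$, a linear sampler using $t$ reads has effective sample size at least $t\,q^{k-1}/(4\cdot16^k)$.

*Proof.* Take $\Gamma$ from Fact B. The rows are the $\Gamma$-orbits of arcs. For each orbit of vertices, form a block of the rows with tail or head in it. This is a $(2,2Q)$-layout, and $2Q\le4q^{2k-1}$.

Queries are the $P$-fixed vectors in $L^2(\Gamma\backslash\mathcal G)$. The operator $Z$ acts on them by convolution with a compactly supported function. On a tempered subrepresentation, its norm is at most its norm on $L^2(\mathcal G)^P=\ell^2(\text{arcs})$.

By Fact B, the other contributing subrepresentations are finite-dimensional, and hence are unramified characters of the determinant. They span the functions of a row's *color*. The color is the valuation of the determinant of a basis of the tail, defined on the quotient modulo some divisor $\chi$ of $n$. Orthogonality of characters shows that the $\chi$ color classes have equal size.

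Draw one uniform row $e_i$ from each color class, independently, and return

$$\hat g=\frac1{\chi W}\sum_i(Zf)(e_i).$$

By Lemma 4, this takes at most $\chi t_0\le16kq^{k^2-k}$ reads.

Write $f=f_0+f_1$, where $f_0$ is the orthogonal projection of $f$ onto functions of the color. On such functions, $Z/W$ just shifts the color, so $f_0$ contributes exactly $\mathrm{AVG}(f)$. By symmetry of $Z$, the function $Zf_1$ has mean zero on every class. So $\hat g$ is unbiased, and Lemma 5 gives

$$\mathrm{Var}(\hat g)=\frac{\|Zf_1\|^2}{\chi W^2}\le\frac{16^kq}{\chi W}\mathrm{VAR}(f).$$

The effective sample size per read is therefore at least $W/(16^kq\,t_0)\ge q^{k-1}/(2\cdot16^k)$. Average $\lfloor t/(\chi t_0)\rfloor$ independent runs. The rounding loses at most a factor of two. ∎

**Corollary 2.** For every sufficiently large $B$, infinitely many $N$ have a $(2,B)$-layout that attains effective sample size $t\sqrt B\,2^{-O(\sqrt{\log B})}$ for all $t\ge B^{\lceil\sqrt{\log_2B}\rceil}$.

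*Proof.* Take $k=\lceil\sqrt{\log_2B}\rceil$, and let $q$ be the largest power of two with $4q^{2k-1}\le B$. Then $B^k\ge16kq^{k^2-k}$, and $q^{k-1}\ge2^{-k}(B/4)^{1/2-1/(4k-2)}$. Apply Theorem 6. ∎

## 6 System Considerations

A system must report an interval without knowing the variance or the selectivity. Macke et al. [1] also ask that the lower endpoint not depend on the upper range bound, and vice versa. They call the failure of this property *phantom outlier sensitivity*. Following their idea of range trimming, we replace the range bound by the largest value observed. We take that value from a separate run, so that signed weights cause no difficulty.

Let a filter select a nonempty set $V$ of rows, with selectivity $\rho=|V|/N$. Suppose the values on $V$ lie in a known range $[a,b]$ and have mean $\mu$ and variance $\sigma^2$. Take any linear sampler with $t$ reads and effective sample size $m$, and put $\epsilon=4/\sqrt m$.

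**Algorithm 1 (one round of the lower bound).**

1. Run the sampler. Let $c$ be the largest value read in $V$, or $a$ if there is none. Put $D=c-a$, and let $y(x)$ be the minimum of $c$ and the value of row $x$.
2. Run it again to obtain weights $w$. Put $\hat\rho=\sum_Vw$. If $\hat\rho<4\epsilon^2$, return $a$.
3. Put $\hat\mu=\sum_Vwy/\hat\rho$, $\ \hat\sigma^2=\max\big(0,\sum_Vw(y-\hat\mu)^2/\hat\rho\big)$ and $u=\epsilon/\sqrt{\hat\rho}$.
4. Return $\max(a,\ \hat\mu-2u\hat\sigma-2u^2D)$.

Let $g_\ell$ be the median of $\lceil8\ln(2/\delta)\rceil$ independent rounds. Define $g_r$ symmetrically, by negating the values and using the same reads.

**Theorem 7.** This procedure uses $2t\lceil8\ln(2/\delta)\rceil$ reads. With probability at least $1-\delta$,

$$0\le\mu-g_\ell\le\frac{27\sigma}{\sqrt{\rho m}}+\frac{124(\max_V-a)}{\rho m},\qquad 0\le g_r-\mu\le\frac{27\sigma}{\sqrt{\rho m}}+\frac{124(b-\min_V)}{\rho m},$$

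where $\max_V$ and $\min_V$ are the extreme values on $V$. The endpoint $g_\ell$ does not depend on $b$, and $g_r$ does not depend on $a$.

*Proof.* By Chebyshev's inequality, a run estimates any fixed $F$ within $\epsilon\sqrt{\mathrm{AVG}(F^2)}$ with probability at least $15/16$. We use this four times.

Suppose first that $\rho>\epsilon^2$. Take the largest threshold such that the rows of $V$ at or above it form more than an $\epsilon^2$ fraction of the table. If the first run is accurate for their indicator, its estimate is positive, so one of these rows is read. Then the rows of $V$ above $c$ form at most an $\epsilon^2$ fraction of the table. This conclusion is automatic when $\rho\le\epsilon^2$. Writing $\mu_c$ and $\sigma_c^2$ for the mean and variance of $y$ on $V$, we get

$$0\le\mu-\mu_c\le16(\max\nolimits_V-a)/(\rho m),\qquad\sigma_c\le\sigma.\tag{4}$$

Condition on $c$, and let $z=\mathbf 1_V(y-\mu_c)$. Assume the second run is accurate for $\mathbf 1_V$, $z$ and $z^2$. All four events hold together with probability at least $3/4$.

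If $\hat\rho<4\epsilon^2$, then $\rho-\epsilon\sqrt\rho<4\epsilon^2$. So $\rho m<112$, and the output $a$ satisfies the first claimed pair of inequalities.

Otherwise $u\le1/2$ and $|\sqrt{\hat\rho}-\sqrt\rho|\le\epsilon$, so $\sqrt{\rho/\hat\rho}\le3/2$. Put $\tau=\sigma_c\sqrt{\rho/\hat\rho}$. Since $|z|\le D$, accuracy gives

$$|\hat\mu-\mu_c|\le u\tau,\qquad\Big|\sum wz^2/\hat\rho-\tau^2\Big|\le uD\tau.$$

Subtracting $(\hat\mu-\mu_c)^2$ from $\sum wz^2/\hat\rho$ shows that

$$\tfrac34\tau^2-uD\tau\le\hat\sigma^2\le\tau^2+uD\tau.$$

Hence $\tau\le2\hat\sigma+2uD$ and $\hat\sigma\le\tau+uD/2$. The output therefore lies in $[\mu_c-3u\tau-3u^2D,\ \mu_c]$. Combine this with (4), $u\le6/\sqrt{\rho m}$ and $\tau\le3\sigma/2$ to obtain the claimed bounds for one round.

By Hoeffding's inequality, more than half of the rounds succeed except with probability $\delta/2$. The median then obeys the same bounds. The argument for $g_r$ is symmetric. ∎

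COUNT and SUM follow by averaging the filter's indicator, or the filtered value, over the whole table. Every query uses fresh coins, so a union bound over an adaptive sequence of queries is valid.

## 7 Related Work

**Approximate Query Processing.** Our starting point is the scramble of Macke et al. [1]. Recent intervals are efficient for independent rows [24], whereas we study how many such rows a block is worth. Block-level sampling from one copy is treated in [3, 4]. Narayanan et al. [2] give instance-optimal algorithms for it and note the $\Theta(1/\varepsilon^2)$ worst case, which is the case $r=1$ of Corollary 1.

**Access Patterns and Reuse.** Indexability theory trades redundancy against block reads for exact retrieval [7]. Independent samples can be served efficiently by consuming and rebuilding stored randomness [6]. Adaptive data analysis extends the life of a hidden sample by limiting what answers reveal [5]. Our layouts need no rebuilding or secrecy, and our lower bounds apply only to layouts that stay fixed.

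**Samplers.** The sampler literature mainly counts random bits and individual samples [8, 9, 10]. High-dimensional expanders have been used to build averaging samplers [19], and Proposition 1 limits every averaging approach to our problem. Negative weights have been used to improve pseudorandom generators [11].

**Sources of the Techniques.** Lemma 1 is a Gaussian-prior argument, and its certificates are factorizations in the sense of [25]. Cancellation on a single grid is classical [12, 13]. Approximate orthogonal decompositions on high-dimensional expanders appear in [17, 18]. Lemma 2 combines the Heisenberg angle estimate used in [14, 15] with a projection inequality from [16].

The operator $M$ is a reversed geodesic flow [22]. The operator $Z$ is modeled on Bernstein's central elements of Hecke algebras, in which powers of $1-q$ occur as weights [23]. To our knowledge, the use of these tools for block sampling and the resulting bounds are new.

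## 8 Conclusion and Future Work

On large tables with large enough blocks, $t$ reads from $r$ fixed copies are worth $\gamma(r,t)^2$ independent rows, and no layout does better. With two copies and blocks of size $B$, the best gain per read is $B^{1/2-o(1)}$, attained for large $t$ along infinitely many table sizes. A table can thus be arranged once and keep a polynomial part of a scramble's advantage for every later query.

We have not determined the optimal dependence on $B$ for $r\ge3$. In particular, we do not know whether a constant number of copies can beat the exponent $1/2$. It also remains open to obtain these gains at the block sizes used in practice.

## References

1. S. Macke, M. Aliakbarpour, I. Diakonikolas, A. Parameswaran, R. Rubinfeld. Rapid approximate aggregation with distribution-sensitive interval guarantees. arXiv:2008.03891, 2020.
2. S. Narayanan, V. Rozhoň, J. Tětek, M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643, 2024.
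3. S. Chaudhuri, G. Das, U. Srivastava. Effective use of block-level sampling in statistics estimation. SIGMOD, 2004.
4. P. Haas, C. König. A bi-level Bernoulli scheme for database sampling. SIGMOD, 2004.
5. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
6. X. Hu, M. Qiao, Y. Tao. Independent range sampling. PODS, 2014.
7. J. Hellerstein, E. Koutsoupias, D. Miranker, C. Papadimitriou, V. Samoladas. On a model of indexability and its bounds for range queries. J. ACM, 2002.
8. O. Goldreich. A sample of samplers: a computational perspective on sampling. In *Studies in Complexity and Cryptography*, 2011.
9. J. Radhakrishnan, A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. SIAM J. Discrete Math., 2000.
10. Z. Xun, D. Zuckerman. Near-optimal averaging samplers and matrix samplers. arXiv:2411.10870, 2024.
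11. M. Braverman, G. Cohen, S. Garg. Hitting sets with near-optimal error for read-once branching programs. STOC, 2018.
12. W. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. SIAM J. Numer. Anal., 1971.
13. W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.
14. T. Kaufman, I. Oppenheim. Construction of new local spectral high dimensional expanders. STOC, 2018.
15. M. Ershov, A. Jaikin-Zapirain. Property (T) for noncommutative universal lattices. Invent. Math., 2010.
16. M. Fannes, B. Nachtergaele, R. Werner. Finitely correlated states on quantum spin chains. Comm. Math. Phys., 1992.
17. Y. Dikstein, I. Dinur, Y. Filmus, P. Harsha. Boolean function analysis on high-dimensional expanders. RANDOM, 2018.
18. T. Gur, N. Lifshitz, S. Liu. Hypercontractivity on high dimensional expanders. STOC, 2022.
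19. Y. Dikstein, M. Hopkins. Chernoff bounds and reverse hypercontractivity on HDX. arXiv:2404.10961, 2024.
20. A. Lubotzky, B. Samuels, U. Vishne. Ramanujan complexes of type $\tilde A_d$. Israel J. Math., 2005.
21. U. First. The Ramanujan property for simplicial complexes. arXiv:1605.02664, 2016.
22. E. Lubetzky, A. Lubotzky, O. Parzanchevski. Random walks on Ramanujan complexes and digraphs. J. Eur. Math. Soc., 2020. arXiv:1702.05452.
23. T. Haines. Test functions for Shimura varieties: the Drinfeld case. Duke Math. J., 2001.
24. J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
25. N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. Random Structures & Algorithms, 2009.
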